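# DIFFERENTIABLE EXACT PENALTY FUNCTIONS FOR DEGENERATE CONSTRAINTS AND SMALE'S NINTH PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher's differentiable exact penalty function costs one linear solve per evaluation, but it needs nondegenerate constraints. We determine the cost of dropping this requirement. For twice continuously differentiable data with a known bound on the second derivatives, we construct a continuously differentiable function with the same stationary points and minimisers as the nonsmooth $l_\infty$ penalty function. It is evaluated exactly by polynomially many linear programs and arithmetic operations. Conversely, the gradient of any penalty function whose feasible stationary points are the Karush–Kuhn–Tucker points can be used to solve linear inequalities, even if the function is defined only for linear programs satisfying the Mangasarian–Fromovitz condition. Thus, in the real number model with machine constants, such a function can be evaluated with its gradient in polynomial time if and only if Smale's ninth problem has a positive answer.

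We also give an unconditional bound. In $n$ variables, a formula for such a function that is built from rational operations, sign tests and linear solves of polynomial size needs $\Omega(\sqrt{n/\log n})$ successive stages. With a fixed number of stages, at least three, the least possible size is $2^{\Theta(n)}$.

## 1. Introduction

This paper is concerned with merit functions for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are twice continuously differentiable. The nonsmooth function

$$P_\rho(x)=f(x)+\rho\max\{0,|c_1(x)|,\dots,|c_m(x)|,-x_1,\dots,-x_n\} \tag{1.2}$$

is cheap to evaluate and tolerates degeneracy. A feasible point is stationary for $P_\rho$ exactly when it is a Karush–Kuhn–Tucker (KKT) point with a multiplier vector of $l_1$-norm at most $\rho$. A strict local solution satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) is a local minimiser of $P_\rho$ for all large $\rho$ [9].

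For equality constraints, Fletcher [6] obtained exactness together with differentiability from functions such as

$$f(x)-\lambda(x)^Tc(x)+\rho\|c(x)\|^2, \tag{1.3}$$

where $\lambda(x)$ is a least squares multiplier. His extension to inequalities [7] solves a quadratic program and is not differentiable. Zhu [20] used (1.3) in an interior method for (1.1), with affine scaling weights in the least squares problem. These weights can vanish on the boundary, so the normal equations can become singular at a degenerate vertex.

Estrin, Friedlander, Orban and Saunders [5] proved exactness of a similar weighted function under linear independence of the active gradients and strict complementarity. The functions of Glad and Polak [8] and of Di Pillo and Grippo [4] also need linear independence. That of Xiao, Tang, Wang and Toh [18] needs a constant rank condition.

It is natural to ask whether a better scaling, or any other efficient formula, gives a differentiable exact penalty function for degenerate problems. Exactness here includes the usual requirement that the feasible stationary points be the KKT points. We show that this question is equivalent to the ninth problem of Smale [14]: can the solvability of a system of linear inequalities be decided in polynomial time over the real numbers?

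As in that problem, *polynomial time* refers to a Blum–Shub–Smale machine [2]. The machine may contain finitely many real constants, and its number of arithmetic operations and comparisons is bounded by a polynomial in the dimensions alone. Our results are as follows.

1. Given a bound on the second derivatives, there is a $C^1$ function with the same stationary points and minimisers as $P_\rho$ whose exact evaluation reduces in polynomial time to linear programming (Theorems 3.5 and 4.5). No constraint qualification is assumed.
2. A differentiable exact penalty function can be evaluated with its gradient in polynomial time if and only if Smale's problem has a positive answer. The "only if" part holds already for linear programs satisfying MFCQ (Theorem 4.6).
3. Unconditionally, a rational formula with sign tests for such a function, of depth $K$ and width $S\ge n$, satisfies $26K^2\log_2S\ge n$ for even $n\ge4$. Depth three and width $2^{O(n)}$ suffice (Theorems 5.1 and 5.2).

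The "only if" part of the second result is elementary, since testing optimality at a degenerate vertex is a linear programming problem. The converse meets two obstacles.

First, the natural models are quadratic programs. Linear programming reduces to quadratic programming [3], but we know of no exact reduction in the other direction in this model. We show that the quadratic step can be found to high relative accuracy by a number of linear programs that does not depend on the magnitudes of the data. The key is a multiplicative analogue of the lemma of Goemans used by Radzik [13], proved by an argument in the style of Strassen [16].

Second, the output of a branching computation has to be exactly differentiable. We blend functions of Fletcher's type over working sets, with smooth weights of which only polynomially many are nonzero at any point. This draws on isolation by random perturbation [11] and on universal test sets [10]. The function being smoothed is analogous to the forward–backward envelope [15]. The lower bound follows the parametric method of Mulmuley [12].

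Section 2 defines the function and the algorithm that evaluates it. Exactness is proved in Section 3, the equivalence in Section 4, and the unconditional bounds in Section 5.

## 2. Algorithm

We work with a general maximum $P=\max\{h_1,\dots,h_p\}$ of smooth functions on $\mathbb R^n$. A point is *stationary* for $P$ if zero lies in the convex hull of the gradients of the functions attaining the maximum. The Euclidean norm is written $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. Put

$$\mu=\frac1{2^{p+6}p^2(n^2+p)},\qquad \theta=\mu^{C_0},$$

where $C_0$ is a sufficiently large absolute integer constant.

For problem (1.1), let $L>0$ bound the norms of the Hessians of $f$ and the $c_i$. We take the $p=n+2m+1$ functions

$$\frac f\sigma,\qquad \frac{f\pm\rho c_i}\sigma,\qquad \frac{f-\rho x_j}\sigma,\qquad\text{where }\sigma=\frac{(1+\rho)L}\theta. \tag{2.1}$$

Then $P_\rho=\sigma P$ and $\|\nabla^2h_i\|\le\theta$.

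At a point $x$, write $a_i=h_i(x)$ and $b_i=\nabla h_i(x)$, and let $B$ have rows $b_i^T$. For a perturbation $\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R^p$, consider the subproblem

$$\min_y\ \max_i\,(a_i+\eta_i+b_i^Ty)+\tfrac12\|y-\xi\|^2. \tag{$Q_\zeta$}$$

A vector $y$ solves it if and only if $y+B^T\lambda=\xi$ for some $\lambda$ in the unit simplex that is supported on the indices attaining the maximum. Let $d$ and $V$ be the solution and value of $(Q_0)$, and let $r=\|d\|$. They depend continuously on $(a,B)$, and $d=0$ exactly when $x$ is stationary for $P$. The dual objective of $(Q_0)$ is

$$D(\lambda)=a^T\lambda-\tfrac12\|B^T\lambda\|^2 .$$

A *working set* is a nonempty set $I\subset\{1,\dots,p\}$ for which the vectors $b_i$, $i\in I$, are affinely independent. Equivalently, the linear system

$$y+B^T\lambda=\xi,\qquad \mathbf 1^T\lambda=1,\qquad a_i+\eta_i+b_i^Ty=t\quad(i\in I) \tag{2.2}$$

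in $(y,t,\lambda)$, with $\lambda$ supported on $I$, is nonsingular. Its solution is affine in $\zeta$. We call the linear part $(\delta y,\delta t,\delta\lambda)$ the *response* to $\zeta$.

Let $d_I$ and $\lambda_I$ be the values of $y$ and $\lambda$ at $\zeta=0$, and put $\phi_I=D(\lambda_I)$. By (2.2), $\lambda_I$ maximises $D$ among the vectors supported on $I$ with sum one.

Using the solution of (2.2), define the affine functions

$$s_{Ii}(\zeta)=\begin{cases}\lambda_i,& i\in I,\\ t-a_i-\eta_i-b_i^Ty,& i\notin I,\end{cases}$$

and write $s_{Ii}(\zeta)=s_{Ii}(0)+\alpha_{Ii}^T\xi+\beta_{Ii}^T\eta$. If all $s_{Ii}(\zeta)\ge0$, then (2.2) gives the solution of $(Q_\zeta)$. By Carathéodory's theorem, for each $\zeta$ some working set has this property.

If $v$ is supported on $I$ and $\mathbf 1^Tv=0$, then

$$\text{the response to }(B^Tv,0)\text{ is }(0,0,v). \tag{2.3}$$

For $i\notin I$, the coefficient of $\eta_i$ in $s_{Ii}$ is $-1$. Hence $s_{Ii}$ is constant only when $I=\{i\}$, and then it equals one.

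A nonzero vector $e\in\mathbb R^n$ defines a norm on perturbations, and a dual norm of the linear part of $s_{Ii}$, by

$$\|\zeta\|_e^2=\frac{\|\xi\|^2}{\|e\|^2}+\frac{\|\eta\|^2}{\|e\|^4},\qquad N_{Ii}(e)^2=\|e\|^2\|\alpha_{Ii}\|^2+\|e\|^4\|\beta_{Ii}\|^2 .$$

Let $G=2^{p+2}p$. A *sample* is a pair $(\Xi,\omega)\in\mathbb R^{n\times n}\times\mathbb R^p$ with entries in $\{1/G,2/G,\dots,1\}$. It defines the perturbation $\pi(e)=(\Xi e,\|e\|^2\omega)$.

**LEMMA 2.1.** *There is a table of $M$ samples, depending only on $n$ and $p$, with $M$ polynomially bounded, whose perturbations $\pi_1,\dots,\pi_M$ have the following property. For every $a$, $B$ and $e\ne0$ there is an index $j$ such that*

$$|s_{Ii}(\pi_j(e))|\ge8p\mu N_{Ii}(e)\quad\text{for all working sets }I\text{ and all }i. \tag{2.4}$$

**PROOF.** Fix $(a,B,e)$, and call a sample bad if it violates (2.4). The number $s_{Ii}(\pi(e))$ is an affine function of the $n^2+p$ entries of the sample, with gradient of length $N_{Ii}(e)$. Suppose this length is nonzero, and fix all entries except one whose coefficient has the largest modulus. A violation confines that entry to an open interval of length at most $16p\mu\sqrt{n^2+p}\le1/G$. A uniformly random sample is therefore bad with probability at most $p2^p/G<1/2$.

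Let $\Delta_I$ be the determinant of (2.2). The set of bad samples is determined by the signs of

$$\Delta_I\qquad\text{and}\qquad\Delta_I^2\bigl(s_{Ii}(\pi(e))^2-(8p\mu)^2N_{Ii}(e)^2\bigr),$$

taken over all $I$, all $i$ and all samples. By Cramer's rule these are polynomials of degree $O(n+p)$ in $(a,B,e)$. There are at most $2^p(1+pG^{n^2+p})$ of them.

We use the standard consequence of Warren's theorem [17] that $k$ real polynomials of degree at most $\Gamma$ in $N$ variables take at most $(Ck\Gamma)^N$ sign vectors in $\{-,0,+\}^k$, with $C$ absolute. It shows that at most $2^{M-1}$ different bad sets occur, for a polynomially bounded $M$. The probability that $M$ independent samples all lie in one of these sets is less than $1/2$. ∎

Fix such a table. We call a working set $I$ *stable for* $(j,e)$ if $s_{Ii}(\pi_j(e))>\mu N_{Ii}(e)$ for all $i$. Put $e_I=\theta d_I$. If $I$ is a working set, $e_I\ne0$ and $I$ is stable for $(j,e_I)$, let

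$$w_{jI}=\prod_{i=1}^p\left(1-\frac{\mu^2N_{Ii}(e_I)^2}{s_{Ii}(\pi_j(e_I))^2}\right)^2 . \tag{2.5}$$

In all other cases let $w_{jI}=0$. The penalty function is

$$F(x)=\begin{cases}\displaystyle\sum_{j,I}w_{jI}\phi_I\Big/\sum_{j,I}w_{jI},& d\ne0,\\[2mm] P(x),& d=0.\end{cases} \tag{2.6}$$

Terms of weight zero are omitted, and Lemma 3.3 shows that the denominator is positive. The weights involve only squared norms, so no square roots are needed.

**Algorithm.** *Initialisation step.* Read $a$, $B$ and the table.

*Main step.*

1. Test by linear programming whether $x$ is stationary for $P$. If so, return $F(x)=P(x)$ and $\nabla F(x)=0$.
2. Compute $R$ with $r\le R\le8n^2r$ by Lemma 4.2.
3. Apply Lemma 4.4 to $(Q_0)$ with $\epsilon=\theta^2$, and call the result $\hat d$.
4. For $j=1,\dots,M$, apply Lemma 4.4 with $\epsilon=\theta^2$ to the perturbation $(\xi,\eta)=\pi_j(\theta\hat d)$, obtaining $\tilde d_j$. Let $I_j$ be the set of indices that maximise $a_i+\eta_i+b_i^T\tilde d_j$.
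5. Evaluate (2.6) using only the pairs $(j,I_j)$. To obtain $\nabla F(x)$, differentiate the resulting expression, using the Hessians of the $h_i$ at $x$.

**REMARK 1.** Each $\phi_I$ is a function of Fletcher's type. Choose $k\in I$, and regard $h_k$ as the objective and $\bar c=(h_i-h_k)_{i\in I\setminus\{k\}}$ as equality constraints. With $\bar A=\nabla\bar c$ and least squares multiplier $\bar\lambda$,

$$\phi_I=h_k-\bar\lambda^T\bar c+\tfrac12\bar c^T(\bar A^T\bar A)^{-1}\bar c-\tfrac12\|\nabla h_k-\bar A\bar\lambda\|^2 .$$

**REMARK 2.** The parameter $\rho$ is the same as in (1.2), but the factor $\sigma$ in (2.1) is exponential in the dimension. The construction settles a question of complexity and is not proposed for floating point use.

## 3. Exactness analysis

**ASSUMPTION H1.** The functions $h_i$ are twice continuously differentiable on an open convex set $U$, and $\|\nabla^2h_i\|\le\theta$ there.

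We write $X\preceq Y$ if $X\le\mu^{-C}Y$ for an absolute constant $C$ that does not depend on $C_0$. Thus $n$, $2^p$ and $M$ are all $\preceq1$. Only finitely many such estimates occur below. We fix $C_0$ so large that each quantity shown to be $\preceq\theta$ is at most $\mu$.

The definitions give $\|\pi_j(e)\|_e\preceq1$. They also show that, if $\|e'-e\|\preceq\theta\|e\|$, then

$$\|\pi_j(e')-\pi_j(e)\|_e\preceq\theta,\qquad N_{Ii}(e')\le2N_{Ii}(e). \tag{3.1}$$

**LEMMA 3.1.** *Let $d'$ solve $(Q_\zeta)$ with multiplier $\lambda'$, and put $\gamma=2\|\eta\|_\infty+\frac12\|\xi\|^2$. Then $0\le V-D(\lambda')\le\gamma$ and $\frac12\|d'-d\|^2\le\gamma$.*

**PROOF.** The duality gap of $(d',\lambda')$ in $(Q_0)$ is

$$\Bigl[\max_i(a_i+b_i^Td')-\lambda'^T(a+Bd')\Bigr]+\tfrac12\|d'+B^T\lambda'\|^2\le\gamma .$$

The claims follow from weak duality and strong convexity. ∎

**LEMMA 3.2.** *Let $I$ be stable for $(j,e)$. Then the response to any $\zeta$ satisfies*

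$$\|\delta\lambda\|_1\preceq\|\zeta\|_e,\qquad \|\delta y\|\preceq\|e\|\,\|\zeta\|_e . \tag{3.2}$$

*Moreover,*

$$\|\lambda_I\|_1\preceq1,\qquad \|d_I-d\|\preceq\|e\|,\qquad |\phi_I-V|\preceq\|e\|^2 . \tag{3.3}$$

**PROOF.** Let $(d',t',\lambda')$ solve (2.2) at $\pi_j(e)$. By stability, $d'$ solves $(Q_{\pi_j(e)})$ and $\lambda'$ lies in the simplex. For $i\in I$,

$$|\delta\lambda_i|\le N_{Ii}(e)\|\zeta\|_e\le\lambda_i'\|\zeta\|_e/\mu .$$

Summing gives the first bound in (3.2). The equations for the response give $\|\delta y\|^2=\xi^T\delta y+\eta^T\delta\lambda$. Hence $\|\delta y\|^2\le\|\xi\|^2+2\|\eta\|\|\delta\lambda\|$, which gives the second.

Taking $\zeta=\pi_j(e)$ in (3.2), we get $\|\lambda'-\lambda_I\|_1\preceq1$ and $\|d'-d_I\|\preceq\|e\|$. Lemma 3.1 gives $\|d'-d\|\preceq\|e\|$ and $|V-D(\lambda')|\preceq\|e\|^2$. Finally, by the maximising property of $\lambda_I$,

$$\phi_I-D(\lambda')=\tfrac12\|B^T(\lambda'-\lambda_I)\|^2=\tfrac12\|\Xi_je-d'+d_I\|^2\preceq\|e\|^2 .$$

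Together these estimates prove (3.3). ∎

If $w_{jI}>0$, then (3.3) gives $\|d_I-d\|\preceq\theta\|d_I\|$. Consequently $r>0$ and

$$r/2\le\|d_I\|\le2r,\qquad\|d_I-d\|\preceq\theta r,\qquad|\phi_I-V|\preceq\theta^2r^2 . \tag{3.4}$$

**LEMMA 3.3.** *If $d\ne0$, then $w_{jI}\ge1/2$ for some pair $(j,I)$.*

**PROOF.** Put $e=\theta d$ and choose $j$ by Lemma 2.1. Choose a working set $I$ with all $s_{Ii}(\pi_j(e))\ge0$. By (2.4), $I$ is stable for $(j,e)$. Hence (3.3) gives $\|e_I-e\|\preceq\theta\|e\|$, and in particular $e_I\neq0$. By (3.1),

$$s_{Ii}(\pi_j(e_I))\ge(8p-1)\mu N_{Ii}(e)\ge2p\mu N_{Ii}(e_I).$$

Recall that $s_{Ii}\equiv1$ when $N_{Ii}=0$. Thus $I$ is stable for $(j,e_I)$, and $w_{jI}\ge(1-1/(4p^2))^{2p}\ge1/2$. ∎

**LEMMA 3.4.** *Under Assumption H1, the functions $w_{jI}$ and $w_{jI}\phi_I$ are $C^1$ on the open set $\Omega=\{x\in U: d(x)\ne0\}$. Wherever $w_{jI}>0$,*

$$\|\nabla w_{jI}\|\preceq\frac1{\theta r},\qquad\|\nabla\phi_I+d\|\preceq\theta r . \tag{3.5}$$

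**PROOF.** Let $x_0\in\Omega$. Smoothness is clear if $w_{jI}$ vanishes near $x_0$. Otherwise $x_0$ is a limit of points where $w_{jI}>0$. At these points, (2.3), (3.2) and (3.4) give $\theta r\|v\|_1\preceq\|B^Tv\|$ for every $v$ supported on $I$ with sum zero. Passing to the limit shows that $I$ is a working set at $x_0$, and (3.4) then gives $d_I(x_0)\ne0$.

Near $x_0$, the functions $e=e_I$, $\phi_I$, $s_i=s_{Ii}(\pi_j(e))$ and $N_i=N_{Ii}(e)$ are therefore $C^1$. If $I=\{i\}$, the $i$-th factor of the weight is one. Otherwise $N_i>0$, and the factor is $\chi(s_i/(\mu N_i))$, where $\chi(z)=(1-z^{-2})^2$ for $z>1$ and $\chi(z)=0$ for $z\le1$. Since $\chi$ is $C^1$, the first claim follows.

Now suppose that $w_{jI}>0$, and let a dot denote differentiation along a unit vector $u$. Then $\dot a=Bu$ and $\|\dot b_i\|\le\theta$. Let $(y,t,\lambda)$ solve (2.2) at a perturbation $\zeta(x)$ of class $C^1$. Differentiating (2.2) shows that $(\dot y+u,\dot t,\dot\lambda)$ is the response to

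$$\zeta'=(u+\dot\xi-\dot B^T\lambda,\ \dot\eta+\dot By).$$

Likewise, for every $i$, the derivative of $s_{Ii}(\zeta(x))$ is the linear part of $s_{Ii}$ evaluated at $\zeta'$.

First take $\zeta=0$. Since $\|\lambda_I\|_1\preceq1$ and $\|\dot Bd_I\|\preceq\|e\|$, we have $\|\zeta'\|_e\preceq1/\|e\|$. By (3.2), $\|\dot d_I\|\preceq1$, and so $\|\dot e\|\preceq1$.

Next take $\zeta=\pi_j(e)$. Then $\|\dot\xi\|\preceq1$, $\|\dot\eta\|\preceq\|e\|$, $\|\lambda\|_1=1$ and $\|y\|\preceq\|d_I\|$. Again $\|\zeta'\|_e\preceq1/\|e\|$, whence

$$|\dot s_i|\preceq N_i/\|e\|.$$

To estimate $\dot N_i$, hold $\zeta$ fixed. The derivative of its response is the response to $\zeta''=(-\dot B^T\delta\lambda,\ \dot B\,\delta y)$, and $\dot\alpha_{Ii}^T\xi+\dot\beta_{Ii}^T\eta$ is the linear part of $s_{Ii}$ at $\zeta''$. By (3.2), $\|\zeta''\|_e\preceq\|\zeta\|_e/\|e\|$. Thus $(\dot\alpha_{Ii},\dot\beta_{Ii})$ has dual norm $\preceq N_i/\|e\|$. Together with $\|\dot e\|\preceq1$, this yields

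$$|\dot N_i|\preceq N_i/\|e\|.$$

Since $\mu N_i<s_i$, the derivative of $\mu N_i/s_i$ has modulus $\preceq1/\|e\|$. This proves the first bound in (3.5).

Finally, the maximising property of $\lambda_I$ gives $\dot\phi_I=-d_I^Tu+\lambda_I^T\dot Bd_I$. The second bound now follows from (3.3) and (3.4). ∎

**THEOREM 3.5.** *Under Assumption H1, $F$ is continuously differentiable on $U$, and*

$$|F-V|\le r^2/8,\qquad\|\nabla F+d\|\le r/2. \tag{3.6}$$

*The functions $F$ and $P$ have the same stationary points in $U$, the same values at these points, and the same local minimisers in $U$. If $U=\mathbb R^n$, they also have the same global minimisers.*

**PROOF.** On $\Omega$, the sum $W$ of the weights is at least $1/2$, so $F$ is $C^1$ there. A nonnegative $C^1$ weight has zero gradient wherever it vanishes. Hence

$$\nabla F=\frac1W\sum_{w_{jI}>0}\bigl[w_{jI}\nabla\phi_I+(\phi_I-F)\nabla w_{jI}\bigr]. \tag{3.7}$$

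By (3.4), both $|F-V|$ and the numbers $|\phi_I-F|$ in this sum are $\preceq\theta^2r^2$. There are at most $M2^p$ terms, so (3.5) gives $\|\nabla F+d\|\preceq\theta r$. This proves (3.6) on $\Omega$. Outside $\Omega$ we have $F=P=V$.

Let $x_0\in U$ be stationary for $P$. Some convex combination $\Lambda$ of the $h_i$ satisfies $\Lambda(x_0)=P(x_0)$ and $\nabla\Lambda(x_0)=0$. For $x\in U$, the trial step $x_0-x$ in $(Q_0)$ gives

$$V(x)\le P(x_0)+\|x-x_0\|^2.$$

On the other hand,

$$V(x)\ge\Lambda(x)+\nabla\Lambda(x)^Td+\tfrac12r^2\ge P(x_0)-\|x-x_0\|^2+\tfrac14r^2 .$$

Hence $r^2\le8\|x-x_0\|^2$ and $|F(x)-F(x_0)|\le2\|x-x_0\|^2$. So $F$ is differentiable at $x_0$ with zero gradient, and (3.6) holds throughout $U$. It follows that $\nabla F$ is continuous on $U$ and vanishes exactly where $d=0$.

Strong convexity gives $V\le P(x)-r^2/2$. If $x+d\in U$, Taylor's formula gives $P(x+d)\le V-(1-\theta)r^2/2$. With (3.6), we obtain

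$$P(x+d(x))\le F(x)\le P(x). \tag{3.8}$$

A local minimiser $x_0$ of either function is stationary. Therefore $F(x_0)=P(x_0)$, and $x+d(x)\to x_0$ as $x\to x_0$. By (3.8), $x_0$ is a local minimiser of the other function. The same inequalities prove the global statement. ∎

## 4. Complexity analysis

Step 2 of the algorithm has to locate $r$ among all positive numbers in a time that does not depend on the data. The following lemma makes this possible.

**LEMMA 4.1.** *Let $u\in\mathbb R^N$ and $y_k=X_k(u)/Y_k(u)$ for $k=1,\dots,K$. Suppose that $X_k$ and $Y_k$ are integer polynomials of degree at most $\Gamma$ whose coefficients have moduli summing to at most $2^H$, where $\Gamma,H\ge1$. If $y_1\ge2$ and $y_{k+1}\ge y_k^2$ for all $k<K$, then*

$$K=O\bigl(N^3\log(2N\Gamma)+N\log(2H)\bigr).$$

**PROOF.** Put

$$E=((N+1)\Gamma)^N+1,\qquad J=E^{N+1},\qquad Z=\bigl(J\,2^{H(N+1)E}\bigr)^J .$$

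Choose an integer $T=O(N^2\log(2N\Gamma)+\log(2H))$ with $2^T\ge2NE$ and $2^{2^{T-1}}>JZ$. Suppose that $K>(N+1)T$. For $i=0,\dots,N$, let $k_i=(i+1)T+1$ and $z_i=y_{k_i}$. Then $z_0\ge2^{2^T}$ and $z_{i+1}\ge z_i^{2^T}$.

Consider the $J$ polynomials

$$\prod_{i=0}^NX_{k_i}^{\,l_i}\,Y_{k_i}^{\,E-1-l_i},\qquad l\in\{0,\dots,E-1\}^{N+1}.$$

They lie in a space of dimension at most $((N+1)\Gamma E)^N<J$, and their coefficients have modulus at most $2^{H(N+1)E}$. By Cramer's rule they satisfy a nontrivial linear relation with integer coefficients $|c_l|\le Z$. Evaluating at $u$ and dividing by $\prod_i Y_{k_i}(u)^{E-1}$ gives $\sum_lc_lz^l=0$.

Let $l^*$ be the largest exponent with $c_{l^*}\ne0$, in the lexicographic order that gives priority to the last coordinate. For any smaller $l$, let $i$ be the last coordinate in which the two differ. Then

$$z^{l^*-l}\ge z_i\prod_{k<i}z_k^{-E}\ge z_i^{1/2}>JZ .$$

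The term $c_{l^*}z^{l^*}$ thus exceeds the sum of all the others in modulus, which is a contradiction. ∎

**LEMMA 4.2.** *If $r>0$, a number $R$ with $r\le R\le8n^2r$ can be computed with polynomially many arithmetic operations, comparisons and linear programs of size polynomial in $n$ and $p$.*

**PROOF.** Let $\ell(y)=\max_i(a_i+b_i^Ty)$. For $\tau\ge0$, linear programming duality gives

$$\psi(\tau):=\min_{\|y\|_\infty\le\tau}\ell(y)=\max\{a^T\lambda-\tau\mathbf 1^Tu:\ \lambda\ge0,\ \mathbf 1^T\lambda=1,\ -u\le B^T\lambda\le u\}. \tag{4.1}$$

This function is convex, nonincreasing and piecewise linear. Let $\tau^*$ minimise $\psi(\tau)+\tau^2/2$.

We first compare $\tau^*$ with $r$. A minimiser $y^*$ of $\ell(y)+\frac12\|y\|_\infty^2$ has $\|y^*\|_\infty=\tau^*$. There is a vector $z$ with $-z\in\partial\ell(y^*)$, $\|z\|_1=\tau^*$ and $z^Ty^*=(\tau^*)^2$. Also $-d\in\partial\ell(d)$. Monotonicity of $\partial\ell$ gives

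$$r^2+(\tau^*)^2\le z^Td+d^Ty^*\le2n\,r\tau^* .$$

Hence $r\le2n\tau^*$ and $\tau^*\le2nr$. It suffices to find $\tau_0$ with $\tau_0\le\tau^*\le2\tau_0$ and to put $R=4n\tau_0$.

Let $-\kappa(\tau)$ be the right derivative of $\psi$. The number $\kappa(\tau)$ is the least value of $\mathbf 1^Tu$ among the maximisers in (4.1), so two linear programs determine it. We can therefore test whether $\tau<\tau^*$, because this holds exactly when $\kappa(\tau)>\tau$. In that case one more linear program gives

$$T(\tau)=\max\{\tau'\le\kappa(\tau):\ \psi(\tau')\le\psi(\tau)-\kappa(\tau)(\tau'-\tau)\}.$$

This is the smaller of $\kappa(\tau)$ and the next breakpoint of $\psi$, and $\tau<T(\tau)\le\tau^*$.

Let $\mathcal S$ consist of the positive breakpoints of $\psi$ and the positive values of $\kappa$. It contains $\tau^*$ and all values of $T$. The maximum in (4.1) is attained at a vertex. By Cramer's rule, the ratio of any two members of $\mathcal S$ therefore has the form required in Lemma 4.1, with variables $(a,B)$ and with $N,\Gamma,H$ polynomially bounded.

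Start with $\tau_0=T(0)$ and repeat the following round.

- If $2\tau_0\ge\tau^*$, stop. Otherwise put $\tau_1=T(2\tau_0)$.
- For $k=1,2,\dots$, as long as $\tau_k^2/\tau_0<\tau^*$, put $\tau_{k+1}=T(\tau_k^2/\tau_0)$.
- Replace $\tau_0$ by the last $\tau_k$.

Within a round, $\tau_1/\tau_0\ge2$ and $\tau_{k+1}/\tau_0\ge(\tau_k/\tau_0)^2$. By Lemma 4.1 the round has polynomial length. At its end, $(\tau^*/\tau_k)^2\le\tau^*/\tau_0$. The ratios $\tau^*/\tau_0>2$ at the starts of the completed rounds, read backwards, thus also satisfy the hypothesis of Lemma 4.1. So the number of rounds is polynomially bounded. ∎

The next lemma is a known folding construction; see Ben-Tal and Nemirovski [1] and Yarotsky [19].

**LEMMA 4.3.** *For $\nu\ge0$, let*

$$q_\nu(y)=\min\Bigl\{4^{-\nu}+\sum_{k=1}^\nu4^{-k}(2z_k+1):\ z_0=y,\ \ z_k\ge2|z_{k-1}|-1\ \ (1\le k\le\nu)\Bigr\}. \tag{4.2}$$

*On $[-1,1]$, $q_\nu$ is the piecewise linear interpolant of $y^2$ on $2^\nu$ equal intervals. In particular, $q_\nu(y)-y^2$ lies in $[0,4^{-\nu}]$ there, vanishes at the nodes and equals $4^{-\nu}$ at the midpoints.*

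**PROOF.** We have $q_0\equiv1$ and

$$q_\nu(y)=\min\{\tfrac14(2z+1+q_{\nu-1}(z)):\ z\ge2|y|-1\}.$$

If $q_{\nu-1}$ is 2-Lipschitz on $\mathbb R$, the minimum is attained at $z=2|y|-1$, and $q_\nu$ is again 2-Lipschitz. For this $z$ we have $q_\nu(y)-y^2=\frac14(q_{\nu-1}(z)-z^2)$. The claims follow by induction. ∎

**LEMMA 4.4.** *Let $R>0$ and $0<\epsilon<1$, and suppose that the solution $d'$ of $(Q_{(\xi,\eta)})$ satisfies $\|d'-\xi\|\le2R$. One linear program of size polynomial in $n$, $p$ and $\log(1/\epsilon)$ gives a vector $\tilde d$ with $\|\tilde d-d'\|\le\epsilon R$. This vector is the exact solution of $(Q_{(\tilde\xi,\eta)})$ for some $\tilde\xi$ with $\|\tilde\xi-\xi\|\le\epsilon R$.*

**PROOF.** Take the least $\nu$ with $4n2^{-\nu}\le\epsilon$. Impose $\|y-\xi\|_\infty\le4R$, and replace each term $\frac12(y_k-\xi_k)^2$ by $8R^2q_\nu((y_k-\xi_k)/(4R))$. By (4.2) the result is a linear program. Let $\tilde d$ solve it.

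The objective has been raised by at most $8nR^24^{-\nu}$, so strong convexity gives $\|\tilde d-d'\|\le\epsilon R$. The added bounds are therefore inactive at $\tilde d$. Every subgradient of the $k$-th replaced term differs from $\tilde d_k-\xi_k$ by at most $4R2^{-\nu}$. The optimality conditions of the linear program are thus those of $(Q_{(\tilde\xi,\eta)})$, with $\|\tilde\xi-\xi\|\le\epsilon R$. ∎

**THEOREM 4.5.** *Given the table, the algorithm returns $F(x)$ exactly. Under Assumption H1 it also returns $\nabla F(x)$ exactly for $x\in U$. The numbers of arithmetic operations, comparisons and linear programs, and the sizes of these programs, are bounded by a polynomial in $n$ and $p$.*

**PROOF.** Suppose that $d\ne0$. Step 3 gives $\|\hat d-d\|\preceq\theta^2r$. For the perturbations in Step 4, we have $\|\xi\|\preceq\theta r$, and Lemma 3.1 gives $\|d'-d\|\preceq\theta r$. Hence $\|d'-\xi\|\le2R$, and Lemma 4.4 applies.

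We claim that $w_{jI}>0$ implies $I=I_j$. Put $e=e_I$. By (3.4), $\|\theta\hat d-e\|\preceq\theta\|e\|$. The vector $\tilde d_j$ solves $(Q_{\tilde\zeta})$, where $\tilde\zeta$ differs from $\pi_j(\theta\hat d)$ only in its first component, and there by at most $\theta^2R\preceq\theta\|e\|$. By (3.1), $\|\tilde\zeta-\pi_j(e)\|_e\preceq\theta$, so this distance is at most $\mu$.

Stability now gives $s_{Ii}(\tilde\zeta)>0$ for every $i$. Hence (2.2) yields the unique solution of $(Q_{\tilde\zeta})$, and the maximum at this solution is attained precisely on $I$. This proves the claim.

Step 5 therefore retains every nonzero term of (2.6) and (3.7). Each retained term and its gradient is obtained by inverting the matrix of (2.2) and applying the chain rule. Since $\log(1/\theta)$ is polynomially bounded, the count follows from Lemmas 2.1, 4.2 and 4.4. ∎

For the converse we use a small class of well-posed problems. A *normalised linear program* is

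$$\min g^Tx\quad\text{s.t.}\quad Ax=0,\quad\mathbf 1^Tx=1,\quad x\ge0, \tag{4.3}$$

where $\|g\|_\infty\le1$, and the rows of $A$ have $l_\infty$-norm one and are orthogonal to each other and to $\mathbf 1$. The feasible set is compact and contains $\mathbf 1/n$, and the equality constraints have full rank. So MFCQ holds at every feasible point.

Suppose that $A=(0,\bar A)$ and $g=(0,\bar g)$, and let $v=(1,0,\dots,0)^T$. Then $v$ is feasible, and the multiplier of $\mathbf 1^Tx=1$ at $v$ must vanish. Hence

$$v\text{ is a KKT point}\iff\bar g+\bar A^Tz\ge0\text{ for some }z. \tag{4.4}$$

In the lower bounds we allow either of two conventions for stationarity of a penalty function. If all constraints are penalised, it means $\nabla F(x)=0$. If the bounds are kept, as in [5, 20], it means $\nabla F(x)\ge0$ and $x^T\nabla F(x)=0$.

**THEOREM 4.6.** *In the Blum–Shub–Smale model with machine constants, the following statements are equivalent.*

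(a) *The solvability of systems of linear inequalities can be decided in polynomial time.*

(b) *To each problem (1.1) and each $\rho,L>0$ one can assign a function $F$ with the following properties, valid on every open convex set $U$ on which the Hessians of $f$ and the $c_i$ have norm at most $L$.*

- *$F$ is $C^1$ and has the same stationary points and local minimisers as $P_\rho$. If $U=\mathbb R^n$, it has the same global minimisers.*
- *$F(x)$ is computed in polynomial time from $\rho$, $L$, $x$ and the values and first derivatives of $f$ and $c$ at $x$. So is $\nabla F(x)$, if the second derivatives at $x$ are also supplied.*

(c) *For one of the two conventions, one can assign to each normalised linear program a function $F$, differentiable at feasible points, whose feasible stationary points are exactly the KKT points, and whose gradient at a feasible point $x$ is computed in polynomial time from $(A,g,x)$.*

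**PROOF.** (a) ⇒ (b). A feasibility test also finds solutions. Turn the inequalities into equations one at a time, whenever the system remains solvable, and then solve the resulting equations. Applied to the primal–dual optimality system, this solves linear programs in polynomial time.

Each table in Lemma 2.1 has polynomially many bits. Store all the tables, in order of increasing $n+p$, as digits of one real constant. The machine can read the table it needs in polynomial time. Theorems 3.5 and 4.5, applied to (2.1), now give (b) for the function $\sigma F$.

(b) ⇒ (c). At a KKT point $x$ of (4.3), write $g=A^Ty+y_0\mathbf 1+s$ with $s\ge0$ and $s^Tx=0$. Then

$$|y_0|=|g^Tx|\le1,\qquad\mathbf 1^Ts\le2n,\qquad|y_i|\le\|g-s\|_1\le3n .$$

Since $A$ has at most $n-1$ rows, the multipliers have $l_1$-norm at most $3n^2$. Apply (b) with $\rho=3n^2$ and $L=1$.

(c) ⇒ (a). We first decide whether $Cs=0$, $s\ge0$ has a nonzero solution. If the affine set $\{s:Cs=0,\ \mathbf 1^Ts=1\}$ is empty, it has none. Otherwise write this set as $\bar s+\operatorname{range}(\bar A^T)$. Gram–Schmidt orthogonalisation, without square roots, makes the rows of $\bar A$ orthogonal and of $l_\infty$-norm one. They are orthogonal to $\mathbf 1$. With $\bar g=\bar s/\|\bar s\|_\infty$, (4.4) shows that $\nabla F(v)$ decides the question.

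If a nonzero solution exists, delete columns of $C$ as long as this remains true. The remaining columns have a one-dimensional kernel, which gives such a solution.

Finally, any system of linear inequalities can be written as $Cx=b$, $x\ge0$. Look for a nonzero $(x,t)\ge0$ with $Cx=bt$. If there is none, the system is unsolvable. If the one found has $t>0$, the system is solvable.

If $t=0$, then multiples of $x$ can be added to any solution. The sign constraints on the support of $x$ can therefore be dropped without affecting solvability. Eliminate these variables and repeat. Each repetition removes at least one variable, so the whole procedure takes polynomial time. ∎

The only new real constant in (a) ⇒ (b) is the one that stores the tables. By the proof of Lemma 2.1, a table can instead be drawn at random once for each dimension. With probability at least $1/2$ it is then valid for all inputs of that dimension.

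## 5. Formulae of small depth

A *formula of depth $K$ and width $S$* is a computation in $K$ stages. Each stage produces at most $S$ numbers. Each of them is a quotient of real polynomials of degree at most $S$ in the inputs and the numbers from earlier stages. The choice of polynomials may depend in any way on the signs of the numbers from earlier stages.

By Cramer's rule, one stage can solve a nonsingular linear system of order $S$. Maxima and absolute values take two stages. Thus (1.3) has bounded depth and polynomial width. This remains true with weights such as $x_i$ in the least squares problem, and after any fixed number of updates of the weights according to the signs of the reduced gradient. Square roots are not included in the model.

**THEOREM 5.1.** *For every even $n\ge4$ there is a finite family of normalised linear programs in $n$ variables, with common constraints and a common vertex $v$, that has the following property. Suppose that a formula of depth $K$ and width $S\ge n$ computes $F(x)$ from $(A,g,x)$ for $x>0$. Suppose also that, for each program in the family, $F$ extends continuously to $x\ge0$ and is differentiable at $v$, and that $v$ is stationary, under a fixed one of the two conventions, exactly when it is a KKT point. Then*

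$$26K^2\log_2S\ge n .$$

Because the family is finite, the theorem also covers functions that are exact only for sufficiently large penalty parameters, with thresholds depending on the problem.

**PROOF.** Let $n=2\nu+2$. By (4.2), the condition $q_\nu(y)\le y^2+\frac124^{-\nu}$ says that a system of $2\nu+1$ inequalities

$$\bar g(y)+\bar A^Tz\ge0,\qquad z\in\mathbb R^\nu,$$

is solvable. Here $\bar A$ is constant and $\bar g$ has degree at most two in $y$.

The homogeneous system $\bar A^Tz\ge0$ says that $z_k\ge2|z_{k-1}|$, with $z_0=0$, and that $\sum4^{-k}z_k\le0$. It forces $z=0$. So $\bar A$ has full row rank, and by Stiemke's theorem its kernel contains a positive vector. After rescaling the inequalities, we have $\bar A\mathbf 1=0$. A change of basis for $z$ and a constant positive scaling of $\bar g$ give a normalised program for each $y\in[-1,1]$.

Our family consists of the programs for which $y$ is a node or a midpoint in Lemma 4.3. By (4.4), $v$ is a KKT point at the nodes and is not one at the midpoints. The answer therefore alternates along more than $2^{\nu+1}=2^{n/2}$ values of $y$.

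Fix $x>0$ and regard the computation as a function of $y$. We construct, stage by stage, a partition of $[-1,1]$ into intervals, some of which may be points. On each interval the computed numbers have constant signs and, together with the inputs, are quotients of polynomials of degree at most $\gamma_k$ with a common nonvanishing denominator. Intervals on which the formula divides by zero are discarded. Initially $\gamma_0=2$.

Stage $k+1$ introduces at most $2S$ numerators and denominators, each of degree at most $S\gamma_k$. We may thus take $\gamma_{k+1}=(S^2+1)\gamma_k$, so that $\gamma_k\le S^{3k+1}$. Cutting at the zeros of those polynomials that do not vanish identically splits an interval into at most $4S^2\gamma_k+1\le S^{3k+5}$ pieces. The final partition has at most $S^{5K^2}$ intervals.

Choose $\epsilon>0$ such that every nonzero component of $\nabla F(v)$ exceeds $2\epsilon$ in modulus throughout the family. Let $u_i$ be the coordinate vectors. Choose a small $t>0$, and then a positive point $\bar v$ close to $v$, so that each quotient

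$$\Theta_i(y)=\bigl(F(\bar v+tu_i)-F(\bar v)\bigr)/t$$

differs from $\partial_iF(v)$ by less than $\epsilon$ throughout the family. The signs of the $2n$ numbers $\Theta_i(y)\pm\epsilon$ determine the signs of the components of $\nabla F(v)$. They therefore determine whether $v$ is stationary.

The common refinement of the partitions for the $n+1$ evaluation points has at most $(n+1)S^{5K^2}$ intervals. On each of them, $\Theta_i\pm\epsilon$ has a numerator of degree at most $2\gamma_K$. The sign vector is thus constant on each of at most

$$(n+1)S^{5K^2}(8n\gamma_K+1)\le S^{13K^2}$$

intervals. By the alternation, no two members of the family lie in the same interval. Hence $2^{n/2}\le S^{13K^2}$. ∎

**THEOREM 5.2.** *For fixed $\rho$ and $L$, the function $\sigma F$ given by (2.1) and (2.6) is computed by a formula of depth three and width $2^{O(n)}$. Hence, for each fixed $K\ge3$ and for even $n$, the least width of a formula of depth $K$ giving a differentiable exact penalty function for all normalised linear programs is $2^{\Theta(n)}$.*

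**PROOF.** The first stage computes all the determinants $\Delta_I$ and the differences $a_i-a_k$. The second computes, for every working set $I$ and all $i$ and $j$, the numbers

$$\|d_I\|^2,\qquad\phi_I,\qquad s_{Ii}(\pi_j(e_I)),\qquad s_{Ii}(\pi_j(e_I))^2-\mu^2N_{Ii}(e_I)^2.$$

Their signs identify the positive weights. By (3.4) and Lemma 3.3, there are none exactly when $d=0$. The third stage evaluates the appropriate case of (2.6), multiplied by $\sigma$.

Since $p\le3n+1$, all counts and degrees are $2^{O(n)}$. For normalised programs take $\rho=3n^2$ and $L=1$. The matching lower bound is Theorem 5.1. ∎

## Conclusions

Given a bound on the second derivatives, differentiable exact penalisation of degenerate problems has the same complexity as linear programming over the real numbers, up to polynomial factors. A rational formula of bounded depth and polynomial width, such as Fletcher's function with explicit affine scaling weights, cannot achieve it even under MFCQ.

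The lower bounds concern functions that preserve stationarity at feasible points. They do not address functions that preserve only minimisers, or that treat the multipliers as additional variables. Smale's problem itself remains open.

## References

[1] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Math. Oper. Res.* **26** (2001) 193–205.

[2] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and real computation* (Springer, New York, 1998).

[3] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential", *SIAM J. Comput.* **49** (2020) 138–169.

[4] G. Di Pillo and L. Grippo, "Exact penalty functions in constrained optimization", *SIAM J. Control Optim.* **27** (1989) 1333–1360.

[5] R. Estrin, M. P. Friedlander, D. Orban and M. A. Saunders, "Implementing a smooth exact penalty function for general constrained nonlinear optimization", *SIAM J. Sci. Comput.* **42** (2020) A1836–A1859.

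[6] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in *Integer and nonlinear programming* (ed. J. Abadie), (North-Holland, Amsterdam, 1970) 157–175.

[7] R. Fletcher, "An exact penalty function for nonlinear programming with inequalities", *Math. Programming* **5** (1973) 129–150.

[8] T. Glad and E. Polak, "A multiplier method with automatic limitation of penalty growth", *Math. Programming* **17** (1979) 140–155.

[9] S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming", *Math. Programming* **17** (1979) 251–269.

[10] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute", in *Proc. 12th ACM Symposium on Theory of Computing* (1980) 262–272.

[11] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* **7** (1987) 105–113.

[12] K. Mulmuley, "Lower bounds in a parallel model without bit operations", *SIAM J. Comput.* **28** (1999) 1460–1509.

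[13] T. Radzik, "Newton's method for fractional combinatorial optimization", in *Proc. 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.

[14] S. Smale, "Mathematical problems for the next century", *Math. Intelligencer* **20** (1998), no. 2, 7–15.

[15] L. Stella, A. Themelis and P. Patrinos, "Forward–backward quasi-Newton methods for nonsmooth optimization problems", *Comput. Optim. Appl.* **67** (2017) 443–487.

[16] V. Strassen, "Polynomials with rational coefficients which are hard to compute", *SIAM J. Comput.* **3** (1974) 128–149.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds", *Trans. Amer. Math. Soc.* **133** (1968) 167–178.

[18] N. Xiao, T. Tang, S. Wang and K.-C. Toh, "An exact penalty approach for equality constrained optimization over a convex set", arXiv:2505.02495 (2025).

[19] D. Yarotsky, "Error bounds for approximations with deep ReLU networks", *Neural Networks* **94** (2017) 103–114.

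[20] D. Zhu, "An affine scaling interior point backtracking algorithm for nonlinear constrained optimisation", *ANZIAM J.* **46** (2004) 45–66.
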